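\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\def\X{\mathcal{X}}
\def\L{\mathcal{L}}
\def\Hol{\mathcal{H}}
\def\e{\epsilon}
\def\th{\vartheta}
\def\n{\nabla}
\def\D{\Delta}
\def\df{\mathrm{d}}
\def\I{\mathbf{1}}
\def\Ot{\widetilde{O}}
\def\wh#1{\widehat{#1}}
\def\wt#1{\widetilde{#1}}
\def\toP{\stackrel{p}{\longrightarrow}}
\def\toD{\stackrel{d}{\longrightarrow}}
\def\cond#1{\par\medskip\noindent{\bf #1.}\ }

\title{The delta method for path functionals of degenerate diffusions:
a sharp H\"older threshold given by Lie brackets}
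\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study plug-in estimation of $\E[h(X^\th)]$, where $X^\th$ is a possibly degenerate diffusion and $h$ is any functional of its path that is $\alpha$-H\"older in the sup norm. Let $r\ge1$ be the least integer such that the $\th$-derivatives of the noise fields are spanned by Lie brackets of the noise fields of length at most $r$, and that of the drift by those of length at most $r+1$. We assume smooth coefficients, linearly independent noise fields, bracket spaces of constant dimension, and growth bounds. Then the delta method holds, uniformly in $h$, if $\alpha>1-2^{-r}$. The threshold is sharp if the process can reach every open set and the parameter does not act, to first order, as a Girsanov drift. In that case every smaller $\alpha$ admits a functional whose normalized plug-in error diverges for all estimators with a limiting density. If the process can reach every open set and no finite $r$ exists, asymptotic normality fails even for a bounded Lipschitz functional.
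\end{abstract}

\section{Introduction}

Consider random elements $X^\th$ of a separable Banach space $(\X,\|\cdot\|)$, defined on one probability space and indexed by $\th$ in an open set $\Theta\subset\R^p$. For $h:\X\to\R$ put
\[
H(\th)=\E[h(X^\th)].
\]
We want to estimate $H(\th_0)$, where $\th_0$ is the true value. Given an estimator with $\gamma_n^{-1}(\wh\th_n-\th_0)\toD Z$, one hopes for the {\it delta method}:
\begin{equation}
\gamma_n^{-1}\big(H(\wh\th_n)-H(\th_0)\big)\toD C(h)^\top Z \label{delta}
\end{equation}
for some $C(h)\in\R^p$. When $X^\th$ is a stochastic process, $H$ is rarely explicit, and one does not know whether it is differentiable. Shimizu \cite{s20} obtains \eqref{delta} for smooth functions of time integrals of the path, by means of the {\it derivative process} $\n_\th X^\th$. He points out that running extrema escape his argument. This raises a general question: in a given model, how much regularity of $h$ guarantees \eqref{delta}?

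For example, take a vehicle with random heading $X^3$ and an unknown misalignment $\th$:
\begin{equation}
\df X^1=\cos(X^3+\th)\circ\df W^1,\quad \df X^2=\sin(X^3+\th)\circ\df W^1,\quad \df X^3=\df W^2. \label{car}
\end{equation}
The path laws for nearby values of $\th$ are mutually singular, so there is no likelihood ratio. If $h$ is only H\"older continuous, there is no chain rule either. We shall see that \eqref{delta} holds for all $\alpha$-H\"older $h$ if $\alpha>3/4$, and fails for some of them if $\alpha<3/4$. If the unknown is the intensity of $W^1$ instead, the threshold is $1/2$.

Derivatives of expectations have a large literature. The pathwise method needs almost sure differentiability of the payoff; see Glasserman \cite{g04}, Chapter 7. For general Lipschitz functionals this is available under Gaussian laws (Phelps \cite{p78}) and log-concave laws (Ambrosio {\it et al.} \cite{agss}). Malliavin weights allow irregular functions of finitely many observations, averages or extrema; see Fourni\'e {\it et al.} \cite{f99} and Gobet and Kohatsu-Higa \cite{gk03}. Ishitani \cite{i26} treats barriers for possibly degenerate diffusions, and obtains weights for the whole path when the deformation preserves the covariance. Arbitrary path functionals can be handled when Girsanov's theorem applies \cite{f99,klp}. For degenerate diffusions, Elworthy {\it et al.} \cite{ell} and Bell \cite{b07} construct special vector fields on path space that admit an exact integration by parts. To our knowledge, these works do not decide \eqref{delta} for a whole H\"older class in a model such as \eqref{car}.

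In this paper we answer the question, apart from one critical exponent, for smooth equations $\df X=V_0\,\df t+\sum_iV_i\circ\df W^i$ with linearly independent noise fields, bracket spaces of constant dimension, and suitable growth bounds (B1 and B2 below). Let $\L_k$ be the span of the brackets of $V_1,\dots,V_m$ of length at most $k$. Let $r\ge1$ be the least integer with $\n_\th V_i\in\L_r$ for $i\ge1$ and $\n_\th V_0\in\L_{r+1}$. We prove \eqref{delta}, uniformly over $\alpha$-H\"older functionals, when $\alpha$ exceeds
\[
\alpha_r=1-2^{-r}.
\]
If the process can reach every open set (B3) and the first-order Girsanov case is excluded (B4), then below $\alpha_r$ even the rate $\gamma_n$ is lost. Under B3 we also find that \eqref{delta} holds for all Lipschitz functionals exactly when $r<\infty$. The negative statements concern estimators for which $Z$ has a density. Each of the values $1/2,\,3/4,\,7/8,\dots$ occurs. Elliptic equations have $r=1$, and the substance of the paper is the degenerate case.

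The exponent has the following origin. To follow the derivative process within $\e$ by a shift of $W$, one must act on the time scale $\e^2$. Each further bracket is produced by correlating the shift with the noise, and this squares the time scale. With $N=2^r$, the last scale is $\e^N$ and the shift has Cameron--Martin norm about $\e^{1-N}$. A parameter change of size $\e^{N-1}$ can therefore be absorbed in a change of measure, up to a displacement $\e^N$ of the path. An $\alpha$-H\"older functional does not see this displacement at first order if $\alpha N>N-1$. For the converse we construct, on the same scales, a statistic that detects slightly larger parameter changes and withstands every displacement of size $\e^N$.

Several ideas are borrowed. Cancelling a perturbation by a shift of the noise goes back to Bismut \cite{b81}, and approximate cancellation is used by Hairer and Mattingly \cite{hm06}. Oscillating controls that generate brackets are classical; see Liu \cite{l97}. An approximation error is balanced against H\"older regularity in Fournier and Printems \cite{fp10} and Debussche and Romito \cite{dr14}, and we pass from polynomial approximation to differentiability as in Campanato \cite{c64}. A geometric loss with each bracket is familiar from Kohn's proof of H\"ormander's theorem \cite{k73} and from Norris' lemma \cite{n86}. In the present problem such a loss turns out to be unavoidable. The instability of stochastic line integrals in the sup norm is discussed from a statistical viewpoint by Diehl {\it et al.} \cite{dfm}.

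Section \ref{sec:gen} gives two conditions on general random elements, one for and one against the delta method. Section \ref{sec:up} verifies the first for diffusions, and Section \ref{sec:low} the second. Section \ref{sec:main} combines them into the main result, Theorem \ref{thm:main}, and gives examples.

Our notation is as follows.
\begin{itemize}
\item $X^u=X^{\th_0+u}$ for small $u\in\R^p$, and $X=X^{\th_0}$. A dot over a coefficient denotes $\n_\th$ at $\th_0$. A dot over a path denotes the time derivative.
\item $A\lesssim B$ means $A\le cB$, with $c$ independent of $h$ and of the small parameters.
\item Fix $\kappa\ge0$. For $0<\alpha\le1$, $\Hol_\alpha$ is the class of all $h$ with
$|h(x)-h(y)|\le(1+\|x\|+\|y\|)^\kappa\|x-y\|^\alpha$.
\item The parameter $\e$ tends to $0$ through reciprocals of integers. For a random variable $R$ and a number $a$, we write $R\prec a$, or $R=\Ot(a)$, if $\|R\|_{L^q}\le c_{q,\eta}\,\e^{-\eta}a$ for all $q\ge1$ and $\eta>0$, uniformly in the other indices. Such bounds are preserved by products, conditional expectations, and maxima over $\e^{-O(1)}$ indices.
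\item $R=\Ot_s(a;b)$ means that $R\prec a$ and $\E[R\,|\,\F_s]\prec b$. Let $s_0<\dots<s_n$, and let $R_j=\Ot_{s_j}(a;b)$ be $\F_{s_{j+1}}$-measurable. Burkholder's inequality gives
\begin{equation}
\max_{l\le n}\Big|\sum_{j<l}R_j\Big|\prec\sqrt n\,a+n\,b. \label{sum}
\end{equation}
\end{itemize}

\section{Conditions for and against the delta method}\label{sec:gen}

We use four conditions, in which $\lambda>1$ is a constant.

\cond{A1} $\gamma_n^{-1}(\wh\th_n-\th_0)\toD Z$ for a positive sequence $\gamma_n\to0$.

\cond{A2} For every $q\ge1$, $X\in L^q$ and $\|X^u-X\|_{L^q}\lesssim|u|$.

\cond{A3($\lambda$)} There is $\eta_0>0$ with the following property. For all small $\delta>0$ and $|u|\le\delta$, there are random elements $\wt X^u_\delta$ and probability densities $\rho_\delta(u)$, smooth in $u$, such that $\wt X^u_\delta$ has under $\rho_\delta(u)\,\df\P$ the law of $X^u$, and
\[
\|\wt X^u_\delta-X\|_{L^q}\lesssim\delta^\lambda,\qquad
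\|\n_u^k\rho_\delta(u)\|_{L^2}\lesssim\delta^{-k(1-\eta_0)}
\]
for each $q\ge1$ and $k\ge0$.

\cond{A4($\lambda$)} There are a vector $e\in\R^p\setminus\{0\}$ and closed sets $K_\delta\subset\X$ with $\P(X\notin K_\delta)\lesssim\delta^q$ for every $q$. Moreover, for each $c>0$ there is $c'>0$ such that, for all small $\delta$,
\[
\P\big(\mathrm{dist}(X^u,K_\delta)\ge\delta^\lambda\big)\ge c'\qquad\text{if } |u|\le\delta,\ |e^\top u|\ge c\delta.
\]

\begin{remark}
Condition A3($\lambda$) says that a likelihood ratio exists once the sample may be moved by $|u|^\lambda$. Condition A4($\lambda$) says that the two laws can still be told apart after such a move.
\end{remark}

\begin{thm}\label{thm:for}
Suppose that A2 and A3($\lambda$) hold. Let $0<\alpha\le1$ and $1<\beta<2$ satisfy $\beta\le\alpha\lambda$. Then there are vectors $C(h)$, linear in $h$ and bounded on $\Hol_\alpha$, such that
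\begin{equation}
\sup_{h\in\Hol_\alpha}\big|H(\th_0+u)-H(\th_0)-C(h)^\top u\big|\lesssim|u|^\beta,\qquad u\to0. \label{exp}
\end{equation}
Under A1, it follows that \eqref{delta} holds and that
\begin{equation}
\sup_{h\in\Hol_\alpha}\gamma_n^{-1}\big|H(\wh\th_n)-H(\th_0)-C(h)^\top(\wh\th_n-\th_0)\big|=O_p(\gamma_n^{\beta-1}). \label{unif}
\end{equation}
\end{thm}

\begin{proof}
We may assume $h(0)=0$. For $|u|\le\delta$, H\"older's inequality gives
\[
\big|H(\th_0+u)-\E[h(X)\rho_\delta(u)]\big|\le\E\big[\rho_\delta(u)\,|h(\wt X^u_\delta)-h(X)|\big]\lesssim\delta^{\alpha\lambda}.
\]
Choose an integer $k\ge2$ with $k\eta_0\ge2$. Replace $\rho_\delta(u)$ by its Taylor polynomial of degree $k-1$ at $0$. This changes $\E[h(X)\rho_\delta(u)]$ by $O(\delta^2)$. We obtain polynomials $Q_\delta$ of degree less than $k$ with
\[
\sup_{|u|\le\delta}|H(\th_0+u)-Q_\delta(u)|\lesssim\delta^\beta.
\]
Hence $|Q_\delta-Q_{\delta/2}|\lesssim\delta^\beta$ on $\{|u|\le\delta/2\}$. By scaling, the coefficients of degree $j$ of these two polynomials differ by $O(\delta^{\beta-j})$.

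Let $\delta$ run through the numbers $2^{-l}$, starting from a fixed small one, at which all coefficients are bounded on $\Hol_\alpha$. Since $1<\beta<2$, the linear coefficient converges to a limit $C(h)$ with error $O(\delta^{\beta-1})$, and the coefficients of degree $j\ge2$ are $O(\delta^{\beta-j})$. Also $Q_\delta(0)=H(\th_0)+O(\delta^\beta)$. Taking $\delta/2<|u|\le\delta$ gives \eqref{exp}. Finally, put $u=\wh\th_n-\th_0$.
\end{proof}

\begin{thm}\label{thm:against}
Suppose that A2 and A4($\lambda$) hold, and let $0<\alpha<1/\lambda$. Then there is a bounded $\alpha$-H\"older functional $h$ such that
\begin{equation}
\gamma_n^{-1}\big(H(\wh\th_n)-H(\th_0)\big)\toP+\infty \label{div}
\end{equation}
for every estimator that satisfies A1 with $Z$ having a Lebesgue density.
\end{thm}

\begin{proof}
For $j\ge j_0$, with $j_0$ large, put $K^j=K_{2^{-j}}$, $s_j=2^{-j\lambda}$ and
\[
h_j(x)=s_j^{\alpha-1}\min\{\mathrm{dist}(x,K^j),s_j\},\qquad h=\sum_jh_j.
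\]
We have $|h_j(x)-h_j(y)|\le\min\{s_j^\alpha,s_j^{\alpha-1}\|x-y\|\}$. As $0<\alpha<1$, the sum $h$ is bounded and $\alpha$-H\"older. Moreover,
\[
h_j(X^u)-h_j(X)\ge h_j(X^u)\I_{\{X\in K^j\}}-s_j^{\alpha-1}\|X^u-X\|\I_{\{X\notin K^j\}}.
\]
By the Cauchy--Schwarz inequality, the expectations of the last terms add up to $O(|u|)$. The first terms on the right are nonnegative, and we keep only the one with $2^{-j-1}<|u|\le2^{-j}$. For small $u\ne0$ with $|e^\top u|\ge2c|u|$, this yields
\[
H(\th_0+u)-H(\th_0)\ge s_j^\alpha\big(c'-\P(X\notin K^j)\big)-O(|u|)\ge\tfrac12c'|u|^{\alpha\lambda}.
\]
Let $u=\wh\th_n-\th_0$. The limit inferior of $\P(|e^\top u|>2c|u|,\ |u|>c\gamma_n)$ tends to $1$ as $c\to0$, because $Z$ has a density. Since $\gamma_n^{\alpha\lambda-1}\to\infty$, \eqref{div} follows.
\end{proof}

\section{Approximate likelihood ratios for degenerate diffusions}\label{sec:up}

\subsection{Stochastic differential equations and their depth}

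From now on $\X=C([0,1];\R^d)$ with the sup norm. Let $W$ be an $m$-dimensional Wiener process with completed natural filtration $(\F_t)$, and put $W^0_t=t$. For a fixed $x_0\in\R^d$ we consider the Stratonovich equation
\begin{equation}
X^\th_t=x_0+\sum_{i=0}^m\int_0^tV_i(X^\th_s,\th)\circ\df W^i_s. \label{sde}
\end{equation}
Write $V_i^u=V_i(\cdot,\th_0+u)$ and $V_i=V_i(\cdot,\th_0)$. Thus $\dot V_i$ is a $d\times p$ matrix. Brackets with it, and its membership in a subspace, are understood column by column.

Let $[U,V]=(\n V)U-(\n U)V$. For nonempty words $w$ in the letters $1,\dots,m$, define $V_{jw}=[V_j,V_w]$, and likewise $V^u_w$. Put
\[
\L_k(x)=\mathrm{span}\{V_w(x):|w|\le k\},\qquad \Sigma_k=\sum_{|w|\le k}V_wV_w^\top.
\]
The drift takes no part in these brackets. We write $\Sigma=\Sigma_1$ for the diffusion matrix and $\L_\infty=\bigcup_k\L_k$.

\cond{B1} The $V_i$ are $C^\infty$ in $(x,\th)$, and all their derivatives have polynomial growth in $x$. The fields $V_1,\dots,V_m$ and the It\^o drift $V_0+\frac12\sum_{i\ge1}(\n V_i)V_i$ have bounded first derivatives in $x$. All bounds are uniform in $\th$ near $\th_0$.

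\cond{B2} The vectors $V_1(x),\dots,V_m(x)$ are linearly independent for all $x$. For each $k$, $\dim\L_k(x)$ is constant, and the pseudo-inverse $\Sigma_k^+(x)$ has polynomial growth.

\cond{B3} $\E\int_0^1\I_O(X_t)\,\df t>0$ for every nonempty open set $O\subset\R^d$.

\cond{B4} At some point $x$, either $\dot\Sigma(x)\ne0$ or $\dot V_0(x)\notin\L_1(x)$.

\medskip
The {\it depth} of the model at $\th_0$ is
\[
r=\inf\big\{k\ge1:\ \dot V_1(x),\dots,\dot V_m(x)\in\L_k(x)\ \text{and}\ \dot V_0(x)\in\L_{k+1}(x)\ \text{for all }x\big\},
\]
with $\inf\emptyset=\infty$. When $r<\infty$ we put $N=2^r$, so that $\alpha_r=(N-1)/N$.

\begin{remark}
Conditions B3 and B4 are used only for the negative results. By the support theorem and Chow's theorem, B3 holds if $\L_\infty\equiv\R^d$. If B4 fails, then to first order $\th$ only changes the drift in the directions of the noise, as in Girsanov's theorem. Under B2, condition B4 is automatic when $r\ge2$, because $\dot\Sigma\equiv0$ forces $\dot V_i\in\L_1$ for $i\ge1$.
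\end{remark}

In the rest of this section we assume B1, B2 and $r<\infty$.

\subsection{Derivative processes}

Let $\Phi^u_t(z)$ solve \eqref{sde} with parameter $\th_0+u$ and initial value $z$. We use the following standard facts; see Kunita \cite{k90}, Chapter 4. Under B1, $\Phi$ has a version that is smooth in $(z,u)$, with invertible Jacobian $\n_z\Phi$. For $\Phi$, each of its derivatives, and $(\n_z\Phi)^{-1}$, the supremum over $t\le1$, bounded $z$ and small $u$ has all moments. In particular A2 holds.

For a smooth vector field $U$, the process $\Psi_U=(\n_z\Phi^u_t(z))^{-1}U(\Phi^u_t(z))$ satisfies
\begin{equation}
\df\Psi_U=\sum_{j=0}^m\Psi_{[V_j^u,U]}\circ\df W^j \label{pull}
\end{equation}
by It\^o's formula. Let $J_t$ and $Y_t$ be the derivatives of $\Phi^u_t(z)$ in $z$ and in $u$ at $(z,u)=(x_0,0)$. Then $Y$ is the derivative process of \cite{s20}. Variation of constants and \eqref{pull} give the It\^o representation
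\begin{equation}
J_t^{-1}Y_t=\sum_{i=0}^m\int_0^tJ_s^{-1}U_i(X_s)\,\df W^i_s, \label{Y}
\end{equation}
where $U_i=\dot V_i$ for $i\ge1$ and $U_0=\dot V_0+\frac12\sum_{i\ge1}[V_i,\dot V_i]$.

Since $\Sigma_k$ has constant rank, $\Sigma_k^+$ is smooth. Its derivatives are polynomials in $\Sigma_k^+$, $\Sigma_k$ and the derivatives of $\Sigma_k$, so they have polynomial growth. Every $U\in\L_k$ equals $\sum_{|w|\le k}V_w(V_w^\top\Sigma_k^+U)$. Hence there are smooth functions $c_{i,w}:\R^d\to\R^{1\times p}$, with derivatives of polynomial growth, such that
\begin{equation}
U_i=\sum_{|w|\le r}V_wc_{i,w}\quad(i\ge1),\qquad
U_0=\sum_{|w|\le r+1}V_wc_{0,w}+\sum_{i\ge1}\sum_{|w|\le r}V_{iw}c_{i,w}. \label{rep}
\end{equation}
Indeed, the first identity shows that $U_0\in\L_{r+1}$, and then the $c_{0,w}$ can be chosen.

\subsection{Shifts that generate brackets}

We call adapted processes $\psi=(\psi_w)$, indexed by the nonempty words, a {\it bracket family} on a time interval if on that interval
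\[
\df\psi_w=\sum_{j=1}^m\psi_{jw}\,\df W^j+B_w\,\df t,\qquad\sup_t\big(|\psi_w|+|B_w|\big)\prec1
\]
for every $w$. In that case
\begin{equation}
\psi_w(t)-\psi_w(s)=\sum_j\psi_{jw}(s)(W^j_t-W^j_s)+\Ot(t-s)=\Ot_s\big((t-s)^{1/2};t-s\big). \label{inc}
\end{equation}
For a process $g$ with $m$ rows $g^i$, put $\langle\psi,g\rangle_{s,t}=\sum_{i=1}^m\int_s^t\psi_i(t')g^i(t')\,\df t'$.

For an interval $I=[s,s+\ell)\subset[0,1]$ we define $\R^m$-valued processes $g_{w,I}$, and $f_{w,I}$ if $|w|\ge2$, by recursion on $|w|$.
\begin{itemize}
\item For a letter $j$, $g_{j,I}$ is $\ell^{-1}\I_I$ times the $j$-th unit vector.
\item Let $I^-$, $[a,b)$, $I^+$ be the three thirds of $I$, in this order. Put
\[
f_{jw,I}=\xi\,(g_{w,I^+}-g_{w,I^-}),\qquad\xi=\sqrt{3\pi\ell/2}\ \mathrm{sgn}(W^j_b-W^j_a).
\]
\item Divide $I$ into $\lceil1/\ell\rceil$ equal intervals $I'$, and put $g_{jw,I}=\ell^{-1}\sum_{I'}f_{jw,I'}$.
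\end{itemize}
Each of these is a step process on a deterministic partition. It anticipates, but only in a restricted way, which follows at once by induction:
\begin{equation}
\parbox{0.85\textwidth}{\it it vanishes outside a deterministic finite union of intervals $A\subset I$, and it is a function of the increments of $W$ over subintervals of $I\setminus A$.} \label{disjoint}
\end{equation}

\begin{lemma}\label{lem:g}
We have $|g_{w,I}|\lesssim\ell^{-2^{|w|-1}}$ and $|f_{w,I}|\lesssim\ell^{1/2-2^{|w|-2}}$. If $\ell$ is at least a fixed power of $\e$, and $\psi$ is a bracket family on $I$, then
\begin{align}
\langle\psi,g_{w,I}\rangle_{s,s+\ell}&=\psi_w(s)+\Ot_s(\ell^{1/2};\ell),&
\sup_{t\in I}|\langle\psi,g_{w,I}\rangle_{s,t}|&\prec1, \label{G}\\
\langle\psi,f_{w,I}\rangle_{s,s+\ell}&=\ell\,\psi_w(s)+\Ot_s(\ell;\ell^{3/2}),&
\sup_{t\in I}|\langle\psi,f_{w,I}\rangle_{s,t}|&\prec\ell^{1/2}. \label{F}
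\end{align}
\end{lemma}

\begin{proof}
For a letter, \eqref{G} follows from \eqref{inc}. Assume the claims on $g_w$ for all intervals.

The bound on $|f_{jw,I}|$ and the second part of \eqref{F} are then immediate. Let $G^\pm$ be the full integrals of $\psi$ against $g_{w,I^\pm}$. Then $\langle\psi,f_{jw,I}\rangle_{s,s+\ell}$ equals
\[
\xi\big(G^+-\psi_w(b)\big)+\xi\big(\psi_w(b)-\psi_w(a)\big)+\xi\big(\psi_w(a)-G^-\big).
\]
Each term is $\Ot(\ell)$. The first has conditional mean $\Ot(\ell^{3/2})$ given $\F_b$, by \eqref{G}. The third has conditional mean $0$ given $\F_a$. For the second, note that $\E[\xi(W^i_b-W^i_a)]=\ell\,\I_{\{i=j\}}$. By \eqref{inc}, its conditional mean given $\F_a$ is
\[
\ell\,\psi_{jw}(a)+\Ot(\ell^{3/2})=\ell\,\psi_{jw}(s)+\Ot(\ell^{3/2}).
\]
This proves \eqref{F} for $jw$.

The $n=\lceil1/\ell\rceil$ intervals $I'$ have length of order $\ell^2$. Hence $|g_{jw,I}|\lesssim\ell^{-1}\ell^{1-2^{|w|}}$, as claimed. Apply \eqref{F} on each $I'$, sum, and divide by $\ell$. The main terms give the average of $\psi_{jw}$ over the left endpoints, which is $\psi_{jw}(s)+\Ot_s(\ell^{1/2};\ell)$. By \eqref{sum}, the partial sums of the errors are
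\[
\Ot\big(\ell^{-1}(\sqrt n\,\ell^2+n\ell^3)\big)=\Ot(\ell^{1/2}),
\]
and their conditional mean given $\F_s$ is $\Ot(\ell^{-1}n\ell^3)=\Ot(\ell)$. An incomplete interval $I'$ contributes $\Ot(1)$. This proves \eqref{G} for $jw$.
\end{proof}

\subsection{Cancelling the change of parameter}

Put $t_n=n\e^2$ and $\D_nW^i=W^i_{t_{n+1}}-W^i_{t_n}$ for $0\le i\le m$. We define an $m\times p$ matrix process $g$. It vanishes on $[0,t_1)$. Each later block $[t_{n+1},t_{n+2})$ is divided into equal intervals $I$, one for each coefficient $c_{i,w}$ in \eqref{rep}. On the interval assigned to $c_{i,w}$ we set
\[
g=\begin{cases}
\D_nW^i\;g_{w,I}\;c_{i,w}(X_{t_n}),&|w|\le r,\\[2pt]
\e^2|I|^{-1}f_{w,I}\;c_{0,w}(X_{t_n}),&|w|=r+1\ \ (\text{so } i=0).
\end{cases}
\]
The restriction of $g$ to $[0,t_n)$ is $\F_{t_n}$-measurable, and Lemma \ref{lem:g} gives
\begin{equation}
\sup_t|g(t)|\prec\e^{1-N}. \label{size}
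\end{equation}

\begin{lemma}\label{lem:block}
Let $\psi$ be a bracket family on $[t_n,t_{n+2}]$. Then $\sup_{t_{n+1}\le t\le t_{n+2}}|\langle\psi,g\rangle_{t_{n+1},t}|\prec\e$, and
\[
\langle\psi,g\rangle_{t_{n+1},t_{n+2}}=\sum_{i=0}^m\Lambda_{i,n}\,\D_nW^i+\Ot_{t_n}(\e^2;\e^3).
\]
Here $\Lambda_{i,n}$ is the expression for $U_i$ in \eqref{rep}, with each $V_w$ replaced by $\psi_w(t_n)$ and each coefficient evaluated at $X_{t_n}$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{G} and \eqref{F}. Let $i\ge1$. By \eqref{G} and \eqref{inc}, the integral of $\psi$ against $g_{w,I}$ is $\psi_w(t_{n+1})+\Ot_{t_{n+1}}(\e;\e^2)$. Using \eqref{inc} again, its product with $\D_nW^i$ is
\[
\psi_w(t_n)\D_nW^i+\e^2\psi_{iw}(t_n)+\Ot_{t_n}(\e^2;\e^3).
\]
For $i=0$, the factor of $c_{0,w}(X_{t_n})$ is $\e^2\psi_w(t_n)+\Ot_{t_n}(\e^2;\e^3)$. This follows from \eqref{G} if $|w|\le r$, and from \eqref{F} if $|w|=r+1$. Now sum over $(i,w)$.
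\end{proof}

Fix a smooth function of $z$ with compact support that equals $1$ for $|z-x_0|\le1$. Let $\Psi^u_w(t,z)$ be its product with $(\n_z\Phi^u_t(z))^{-1}V^u_w(\Phi^u_t(z))$. By \eqref{pull}, $(\Psi^u_w(\cdot,\zeta))$ is a bracket family on $[s,1]$ for every $\F_s$-measurable $\zeta$, uniformly in $\zeta$ and $u$. The $\Psi^u_w$ are Lipschitz in $(z,u)$ with constants $\Ot(1)$. Let $z_t$ solve the ordinary differential equation
\begin{equation}
\dot z_t=-\sum_{i=1}^m\Psi^u_i(t,z_t)\,g^i(t)u,\qquad z_0=x_0. \label{ode}
\end{equation}

\begin{lemma}\label{lem:ode}
Uniformly in $|u|\le\e^{N-1}$,
\[
\sup_t|z_t-x_0|\prec\e^{N-1},\qquad\sup_t|\Phi^u_t(z_t)-X_t|\prec\e^N.
\]
\end{lemma}

\begin{proof}
Let $D$ be the largest oscillation of $z$ over a block. By \eqref{size}, $\sup_t|g(t)u|\prec1$, so $D\prec\e^2$. The variable $z_{t_n}$ is $\F_{t_n}$-measurable. Thus $\psi^{(n)}=(\Psi^u_w(\cdot,z_{t_n}))$ is a bracket family on $[t_n,1]$, and for $t_{n+1}\le t\le t_{n+2}$,
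\begin{equation}
\big|z_t-z_{t_{n+1}}+\langle\psi^{(n)},g\rangle_{t_{n+1},t}\,u\big|\le\Ot(\e^2)\,D. \label{freeze}
\end{equation}
Lemma \ref{lem:block} now gives $D\le\Ot(\e^N)+\Ot(\e^2)D$. After finitely many iterations we get $D\prec\e^N$.

Sum \eqref{freeze} over the blocks and use Lemma \ref{lem:block}. The errors $\Ot_{t_n}(\e^2;\e^3)$ are $\F_{t_{n+2}}$-measurable. Applying \eqref{sum} to even and odd $n$ separately, we see that their partial sums are $\Ot(\e)$. Hence, uniformly in $t$,
\[
z_t-x_0=-\sum_{n:\,t_{n+1}\le t}\ \sum_{i=0}^m\Lambda_{i,n}u\,\D_nW^i+\Ot(\e^N),
\]
where $\Lambda_{i,n}\prec1$ is $\F_{t_n}$-measurable. By \eqref{sum}, the first claim follows.

Since $N\ge2$, the first claim, the Lipschitz property and \eqref{rep} imply
\[
\Lambda_{i,n}=J_{t_n}^{-1}U_i(X_{t_n})+\Ot(\e).
\]
The integrands in \eqref{Y} oscillate by $\Ot(\e)$ on each block. So the Burkholder--Davis--Gundy inequality gives
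$\sup_t|z_t-x_0+J_t^{-1}Y_tu|\prec\e^N$. Finally, $z_t$ stays in a fixed compact set, and Taylor's formula yields
\[
\Phi^u_t(z_t)=X_t+Y_tu+J_t(z_t-x_0)+\Ot(\e^{2N-2})=X_t+\Ot(\e^N)
\]
uniformly in $t$.
\end{proof}

\begin{thm}\label{thm:A3}
Suppose that B1 and B2 hold and $r<\infty$. Then A3($\lambda$) holds for every $1<\lambda<1/\alpha_r$.
\end{thm}

\begin{proof}
Choose $\eta>0$ with $\lambda<N/(N-1+2\eta)$, and let $1/\e=\lfloor\delta^{-1/(N-1+2\eta)}\rfloor$. Put $M=\e^{1-N-\eta}$ and $\bar g=g\,\I_{\{|g|\le M\}}$. For $|u|\le\delta$ we have $|\bar gu|\le1$. Define
\[
\wt W_t=W_t-\int_0^t\bar gu\,\df s,\qquad
\rho_\delta(u)=\exp\Big(\int_0^1(\bar gu)^\top\df W-\frac12\int_0^1|\bar gu|^2\,\df s\Big).
\]
The stochastic integral is a finite sum, because $\bar g$ is a step process.

Let $A$ be the union of the sets in \eqref{disjoint} over all the intervals used to define $g$. The processes $\int\I_A\,\df W$ and $\int\I_{A^c}\,\df W$ are independent. Given the whole of the second, $\bar g$ is bounded, vanishes off $A$, and is adapted to the first. We apply Girsanov's theorem conditionally on the second process. It shows that $\rho_\delta(u)$ has conditional mean $1$, and that $\wt W$ is a Wiener process under $\rho_\delta(u)\,\df\P$.

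The mean is $1$ for every $u\in\R^p$. For $|u|\le\delta$ and real $q$ we have $\rho_\delta(u)^q\le e^{|q^2-q|/2}\rho_\delta(qu)$, so all positive and negative moments of $\rho_\delta(u)$ are bounded. The first two derivatives of $\log\rho_\delta(u)$ are $O(M)$ and $O(M^2)$ in every $L^q$, and the higher ones vanish. Therefore
\[
\|\n_u^k\rho_\delta(u)\|_{L^2}\lesssim M^k\le\delta^{-k(1-\eta_0)},\qquad\eta_0=\eta/(N-1+2\eta).
\]

Let $\wt X^u_\delta$ be the solution of \eqref{sde} with parameter $\th_0+u$, driven by $\wt W$ under the new measure. It has the required law. We claim that, almost surely,
\begin{equation}
\wt X^u_{\delta,t}=\Phi^u_t(z_t)\ \ \text{for all }t\qquad\text{on }\ G=\big\{\bar g=g,\ \sup\nolimits_t|z_t-x_0|<1\big\}. \label{voc}
\end{equation}
When $W$ and $\wt W$ are replaced by their dyadic polygonal approximations, this is the chain rule for ordinary differential equations. By the Wong--Zakai theorem, the approximating flows and their spatial derivatives converge in probability, locally uniformly. See Ikeda and Watanabe \cite{iw89}, Sections V.2 and VI.7; our coefficients are reduced to bounded ones by a cutoff outside a large ball. We use this for $W$ under $\P$, and for $\wt W$ under the equivalent new measure. The derivatives of the approximations of $W-\wt W$ converge to $\bar gu$ in $L^1([0,1])$. By Gronwall's inequality, the solutions of the approximate versions of \eqref{ode} converge to $z$ on $G$. This proves \eqref{voc}.

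By \eqref{size} and Lemma \ref{lem:ode}, $\P(G^c)$ is smaller than any power of $\e$. Also
\[
\big(\E\|\wt X^u_\delta\|^q\big)^2\le\E\|X^u\|^{2q}\;\E[\rho_\delta(u)^{-1}]\lesssim1.
\]
Hence \eqref{voc} and Lemma \ref{lem:ode} give $\|\wt X^u_\delta-X\|\prec\e^N$. By the choice of $\eta$, this is $O(\delta^\lambda)$ in every $L^q$.
\end{proof}

\begin{remark}\label{rem:module}
Condition B2 was used only to obtain \eqref{rep}. So, under B1, the theorem holds with any integer $r\ge1$ for which $\Sigma_r$ is invertible with an inverse of polynomial growth. The lower bracket spaces may then have varying dimension.
\end{remark}

\section{Separation of the path laws}\label{sec:low}

In this section we assume B1--B4 and $r<\infty$. Put
\[
\tau=\e^N,\qquad v=\e^{N-3/2},
\]
and let $|u|\le v$. Note that $v\e+v^2\lesssim\e^{N-1}$. A {\it cell} is an interval $[n\tau,(n+1)\tau)$. For $x\in\X$, let $\bar x$ be the path that agrees with $x$ at the points $n\tau$ and is linear on each cell.

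By the definition of $r$ and by B4, one of the following cases occurs for some $x_*\in\R^d$.
\begin{itemize}
\item[(V)] $r\ge2$, and $\dot V_{i_*}(x_*)\notin\L_{r-1}(x_*)$ for some $i_*\ge1$. We put $k=r$ and $\ell=\e^2$.
\item[(D)] $\dot V_i\in\L_{\max(r-1,1)}$ everywhere for all $i\ge1$, and $\dot V_0(x_*)\notin\L_r(x_*)$. We put $i_*=0$, $k=r+1$ and $\ell=\e$.
\item[(Q)] $r=1$ and $\dot\Sigma(x_*)\ne0$.
\end{itemize}
Fix a smooth $\chi\ge0$ with compact support and $\chi(x_*)>0$. Case (Q) is elementary and is treated in Lemma \ref{lem:S}. Until then we consider (V) and (D).

\subsection{A stable version of a line integral}

Let $\Pi_j(x)$ be the orthogonal projection onto $\L_j(x)$, which is smooth by B2. Choose a column $U$ of $\dot V_{i_*}$ with $U(x_*)\notin\L_{k-1}(x_*)$, and define the row vectors
\[
\omega=\chi\,U^\top(\mathrm{Id}-\Pi_{k-1}),\qquad\varphi=\omega\dot V_{i_*}.
\]
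The one-form $\omega$ annihilates $\L_{k-1}$. One coordinate of $\varphi$ is nonnegative everywhere and positive at $x_*$. The integral $\int\omega(X^u)(\circ\,\df X^u-V_0(X^u)\,\df t)$ vanishes at $u=0$, and so it reveals $u$. We shall add corrections that make it stable in the sup norm.

Write $\df\omega(\xi,\zeta)=(\partial_\xi\omega)\zeta-(\partial_\zeta\omega)\xi$. If a form $\omega$ annihilates two vector fields $U'$ and $U''$, then
\begin{equation}
\df\omega(U',U'')=-\omega[U',U'']. \label{cartan}
\end{equation}
Let $E_1,\dots,E_d$ be the columns of $\Pi_1$. For words $a$ in the letters $1,\dots,d$, with $|a|\le k-1$, define
\[
\omega^\emptyset=\omega,\qquad\omega^{ai}=\df\omega^a(\,\cdot\,,E_i).
\]
By \eqref{cartan} and induction, $\omega^a$ annihilates $\L_{k-1-|a|}$ for $|a|\le k-2$.

Put $\ell_j=\ell^{2^j}$, so that $\ell_0=\ell$, $\ell_{k-2}=\tau^{1/2}$ and $\ell_{k-1}=\tau$. The grids $\ell_j\mathbb{Z}$ are nested. Let $[t]_j$ be the last point of the $j$-th grid not after $t$. For $x\in\X$ define weights
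\[
\mu_\emptyset=1,\qquad\mu_{ai}(t)=\int_{[t]_j}^t\mu_a(s)\,\df\bar x^i_s,\qquad j=|ai|\le k-2.
\]
For a {\it block} $I=[n\ell,(n+1)\ell)$ put
\[
\Gamma_I(x)=\sum_{|a|\le k-2}\int_I\mu_a(t)\,F_a(t)\,\df t,\qquad
F_a=\omega^a(\bar x)\big(\dot{\bar x}-V_0(\bar x)\big).
\]
This is a continuous functional on $\X$.

Below, $x'$ is an arbitrary path with $\|x'-x\|\le\tau$, and primes denote the quantities built from it. All bounds hold for the supremum over $x'$ and over time. The difference $\xi=\bar x'-\bar x$ satisfies $|\xi|\le\tau$ and $|\dot\xi|\le2$.

\begin{lemma}\label{lem:mu}
For $x=X^u$ and $|a|=j\le k-2$,
\[
|\mu_a|+|\mu_a'|\prec\ell_j/\ell,\qquad|\mu_a'-\mu_a|\prec\tau^{1/2}\ell_j/\ell.
\]
\end{lemma}

\begin{proof}
Let $\mathcal{I}_b(s,t)$ be the iterated integral of $\bar x$ over $[s,t]$ indexed by the word $b$. We claim that there is $L\prec1$ such that, for $|b|\le2$ and all $s<t$,
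\begin{equation}
|\mathcal{I}_b|+|\mathcal{I}'_b|\le\big(L\sqrt{t-s}\big)^{|b|},\qquad
|\mathcal{I}'_b-\mathcal{I}_b|\le\tau^{1/2}\big(L\sqrt{t-s}\big)^{|b|}. \label{sig}
\end{equation}
The increment of $x$ over a cell is $\Ot_{n\tau}(\tau^{1/2};\tau)$. So \eqref{sum} gives the bound on $\mathcal{I}_b$ when $s$ and $t$ are multiples of $\tau$. For other $s$ and $t$, split off the two incomplete cells. Next,
$|\xi_t-\xi_s|\le2\min(\tau,t-s)\le2\tau^{1/2}\sqrt{t-s}$. Integration by parts gives
\[
\mathcal{I}'_{il}-\mathcal{I}_{il}=\int_s^t(\xi^i-\xi^i_s)\,\df\bar x'^{\,l}-\int_s^t(\xi^l-\xi^l_s)\,\df\bar x^i+(\bar x^i_t-\bar x^i_s)(\xi^l_t-\xi^l_s).
\]
Both polygons have speed $\Ot(\tau^{-1/2})$, and \eqref{sig} follows.

By Lyons' extension and continuity theorems (\cite{l98}, Theorems 2.2.1 and 2.2.2), the bounds \eqref{sig} for $|b|\le2$ imply the same bounds for every $b$, up to constants depending on $|b|$ and $d$.

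Since the grids are nested, $\mu_a(t)$ is the integral of $\df\bar x^{a_1}_{s_1}\cdots\df\bar x^{a_j}_{s_j}$ over the set where $s_1<\dots<s_j<t$ and $s_i\ge[t]_i$ for all $i$. Cut time at $[t]_1\le\dots\le[t]_j$. This writes $\mu_a(t)$ as a sum of boundedly many products of iterated integrals, in which $s_i$ ranges over an interval of length at most $\ell_i$. As $\prod_{i=1}^j\ell_i^{1/2}=\ell_j/\ell$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:cell}
Let $x=X^u$, let $[s,s+\tau)$ be a cell, and put $y=x_s$. Let $\varpi$ be an $\F_s$-measurable smooth one-form that annihilates $\L_1$ and has $C^4$-norm $\Ot(1)$. Put $\phi_i=\varpi(V^u_i-V_i)$. Then
\begin{align*}
\int_s^{s+\tau}\varpi(\bar x)\big(\dot{\bar x}-V_0(\bar x)\big)\df t
={}&\sum_{i\ge1}\phi_i(y)\D W^i+\tau\Big(\phi_0+\frac12\sum_{i\ge1}(\n\phi_i)V^u_i\Big)(y)\\
&+\sum_{1\le i<l}\big(\varpi[V_i,V_l]\big)(y)\,A^{il}
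+\Ot_s\big(\tau^{3/2}+|u|\tau;\ \tau^2+|u|\tau^{3/2}\big).
\end{align*}
Here $\D W$ is the increment of $W$ over the cell, and
$A^{il}=\frac12\int_s^{s+\tau}\{(W^i-W^i_s)\,\df W^l-(W^l-W^l_s)\,\df W^i\}$.
\end{lemma}

\begin{proof}
Since $\varpi V_i=0$ for $i\ge1$, the same integral along the true path is
\[
\int_s^{s+\tau}\varpi(x)\big(\circ\df x-V_0(x)\,\df t\big)=\sum_{i=0}^m\int_s^{s+\tau}\phi_i(x)\circ\df W^i.
\]
In It\^o form, this gives the first two terms of the statement, with error $\Ot_s(|u|\tau;|u|\tau^{3/2})$.

To compare the chord with the path, expand $\varpi$ at $y$ to second order and $\varpi V_0$ to first order. The remainders contribute $\Ot(\tau^2)$. The constant terms contribute equally to both integrals. In the quadratic term of $\varpi$ and the linear term of $\varpi V_0$, we may replace $x_t-y$ by $\sum_{i\ge1}V^u_i(y)(W^i_t-W^i_s)$ at a cost $\Ot(\tau^2)$. What is left of these terms is $\Ot(\tau^{3/2})$ and odd in $W-W_s$, so it has conditional mean zero.

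For the linear term of $\varpi$, the integral along the chord minus the integral along the path is exactly
\[
-\frac12\int_s^{s+\tau}\df\varpi_y(x_t-y,\df x_t)
=-\sum_{1\le i<l}\df\varpi_y\big(V^u_i(y),V^u_l(y)\big)A^{il}+\Ot_s(\tau^{3/2};\tau^2).
\]
There is no It\^o correction, by antisymmetry. Replacing $V^u$ by $V$ costs $\Ot_s(|u|\tau;0)$, and \eqref{cartan} completes the proof.
\end{proof}

\begin{lemma}\label{lem:stable}
For $x=X$ and every block $I$, $|\Gamma_I(x')-\Gamma_I(x)|\prec\tau$.
\end{lemma}

\begin{proof}
On a cell, $\dot{\bar x}=\tau^{-1}\sum_{i\ge1}V_i(y)\D W^i+\Ot(1)$, and both polygons stay within $\Ot(\tau^{1/2})$ of $y$. Hence
\begin{equation}
(\mathrm{Id}-\Pi_1(\bar x))\,\dot{\bar x}\prec1,\qquad(\mathrm{Id}-\Pi_1(\bar x'))\,\dot{\bar x}'\prec1,\qquad F_a\prec1. \label{vert}
\end{equation}
Write $\Gamma_I(x')-\Gamma_I(x)=T_1+T_2$, where
\[
T_1=\sum_a\int_I(\mu'_a-\mu_a)F_a\,\df t,\qquad T_2=\sum_a\int_I\mu'_a(F'_a-F_a)\,\df t.
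\]

Consider $T_1$. If $|a|=k-2$, then $\mu'_a-\mu_a\prec\tau/\ell$, and the term is $\Ot(\tau)$. If $|a|<k-2$, then $\omega^a$ annihilates $\L_2$. Lemma \ref{lem:cell}, with $u=0$ and $\varpi=\omega^a$, shows that $F_a$ has integral $\Ot(\tau^{3/2})$ over each cell. The factor $\mu'_a-\mu_a$ is $\Ot(\tau^{1/2})$. Its derivative inside a cell is, for $a=bi$,
\[
(\mu'_b-\mu_b)\,\dot{\bar x}'^{\,i}+\mu_b\,\dot\xi^i\prec1.
\]
So each cell contributes $\Ot(\tau^2)$, and $T_1\prec\tau$.

Consider $T_2$. Taylor's formula at $\bar x'$, followed by \eqref{vert}, gives
\begin{align*}
F'_a-F_a&=\frac{\df}{\df t}\big\{\omega^a(\bar x')\xi\big\}+\df\omega^a_{\bar x'}(\xi,\dot{\bar x}')+\Ot(\tau)\\
&=\frac{\df}{\df t}\big\{\omega^a(\bar x')\xi\big\}+\sum_{i=1}^d\omega^{ai}(\bar x')\xi\;\dot{\bar x}'^{\,i}+\Ot(\tau).
\end{align*}
Multiply by $\mu'_a$. Integrate the first term by parts on each of the $\ell/\ell_j$ intervals of the $j$-th grid in $I$, where $j=|a|$. By Lemma \ref{lem:mu}, the boundary terms add up to $\Ot((\ell/\ell_j)(\ell_j/\ell)\tau)=\Ot(\tau)$. For $a=bi$ the interior term is
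\[
-\int_I\mu'_b\;\omega^{bi}(\bar x')\xi\;\dot{\bar x}'^{\,i}\,\df t,
\]
and it cancels the $i$-th term of the sum that belongs to $b$. Only the sums with $|a|=k-2$ survive. They are $\Ot(\ell\cdot\tau^{1/2}\ell^{-1}\cdot\tau\cdot\tau^{-1/2})=\Ot(\tau)$.
\end{proof}

\subsection{Detecting the change of parameter}

In case (Q), choose an entry $\Sigma^{jl}$ with $\dot\Sigma^{jl}(x_*)\ne0$, and put $\varphi=\chi\dot\Sigma^{jl}$, regarded as a row vector. Take the support of $\chi$ so small that a coordinate of $\dot\Sigma^{jl}$ keeps a strict sign there. In all three cases,
\[
\Xi=\int_0^1\varphi(X_t)\,\df t
\]
is a bounded random row vector, and $\E[\Xi]\ne0$ by B3.

\begin{lemma}\label{lem:S}
There are continuous functionals $S_\e:\X\to\R$ such that, uniformly in $|u|\le v$,
\[
S_\e(X^u)=\Xi u+\Ot(\e^{N-1}),\qquad\sup_{\|x'-X\|\le\tau}|S_\e(x')|\prec\e^{N-1}.
\]
\end{lemma}

\begin{proof}
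A Riemann sum of $\varphi(X^u_t)u$ with mesh at most $\e^2$ differs from $\Xi u$ by $\Ot(v\e+v^2)$. So it is enough to compare $S_\e(X^u)$ with such a sum, and to bound $S_\e(x')-S_\e(X)$.

In case (Q) we have $\tau=\e^2$. With $\D x$ the increment over the $n$-th cell, let
\[
S_\e(x)=\sum_n\chi(x_{n\tau})\big\{\D x^j\D x^l-\tau\Sigma^{jl}(x_{n\tau})\big\}.
\]
For $x=X^u$, the $n$-th term is $\tau\varphi(x_{n\tau})u+\Ot_{n\tau}(\tau;\tau^{3/2}+\tau v^2)$. It changes by $\Ot(\tau^{3/2})$ when $x$ is replaced by $x'$. Both claims follow from \eqref{sum}.

In cases (V) and (D), let $x=X^u$ and consider a cell starting at $s$, with $y=x_s$. On this cell $\sum_a\mu_a(t)\omega^a(\bar x_t)=\varpi(\bar x_t)$, where
\[
\varpi(z)=\sum_{|a|\le k-2}P_a(z-y)\,\omega^a(z),\qquad
P_a(\zeta)=\sum_{j=0}^{|a|}\mu_{a_1\cdots a_j}(s)\frac{\zeta^{a_{j+1}}\cdots\zeta^{a_{|a|}}}{(|a|-j)!}.
\]
Lemma \ref{lem:cell} applies to this form. By Lemma \ref{lem:mu}, $\varpi(y)=\omega(y)+\Ot(\ell)$. Only the words with $|a|=k-2$ contribute to $\varpi[V_i,V_l]$. Hence the sum involving the areas $A^{il}$ is $\Ot_s(\tau^{3/2}/\ell;0)$.

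In case (D), let $S_\e=\sum_I\Gamma_I$. For $i\ge1$, we have $\omega^a\dot V_i\equiv0$ when $|a|\le\min(1,k-2)$. For $|a|\ge2$, both $P_a(0)$ and $\n P_a(0)$ are $\Ot(\e)$. Therefore
\[
|\phi_i(y)|+|\n\phi_i(y)|\prec v\e+v^2\quad(i\ge1),\qquad\phi_0(y)=\varphi(y)u+\Ot(v\e+v^2).
\]
Sum Lemma \ref{lem:cell} over the $1/\tau$ cells, using \eqref{sum}. The areas contribute $\Ot(\tau/\e)$, and the remainders $\Ot(\tau+v\tau^{1/2})$. This proves the first claim. The second follows from Lemma \ref{lem:stable}, since there are $1/\e$ blocks.

In case (V), put $R=V_{i_*}^\top\Sigma^+$, so that $RV_i=\I_{\{i=i_*\}}$ for $i\ge1$ by B2. Let $s_I$ be the left endpoint of the block $I$, let $\D_I$ denote increments over $I$, and put
\[
S_\e(x)=\sum_I\Gamma_I(x)\,R(x_{s_I})\D_Ix.
\]
For $x=X^u$ and each cell in $I$, we have $\phi_i(y)=(\omega\dot V_i)(x_{s_I})u+\Ot(v\e)$. The term with the factor $\tau$ in Lemma \ref{lem:cell} is $\Ot(v\tau)$. Summing over the cells in $I$, we find
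\[
\Gamma_I(x)=\sum_{i\ge1}(\omega\dot V_i)(x_{s_I})u\,\D_IW^i+\mathcal{A}_I+\Ot(v\e^2),
\]
where $\mathcal{A}_I\prec\tau/\e$ collects the area terms. Also $R(x_{s_I})\D_Ix=\D_IW^{i_*}+\Ot(\e^2)$.

On each cell, $A^{il}$ and $\D W$ are centred, uncorrelated and independent of the past. So $\mathcal{A}_I\,\D_IW^{i_*}=\Ot_{s_I}(\tau;0)$. The term of $S_\e(X^u)$ that belongs to $I$ is therefore
\[
\e^2\varphi(x_{s_I})u+\Ot_{s_I}\big(v\e^2+\tau;\ v\e^3+\tau\e\big).
\]
By \eqref{sum}, the $\e^{-2}$ errors add up to $\Ot(v\e+\tau/\e)$, which proves the first claim. Finally, let $u=0$. Both factors in each term are $\Ot(\e)$, and both change by $\Ot(\tau)$ when $x$ is replaced by $x'$. The total change is $\Ot(\e^{-2}\cdot\e\tau)=\Ot(\e^{N-1})$.
\end{proof}

\begin{thm}\label{thm:A4}
Suppose that B1--B4 hold and $r<\infty$. Then A4($\lambda$) holds for every $\lambda>1/\alpha_r$.
\end{thm}

\begin{proof}
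Choose $0<\eta<1/4$ with $\lambda>N/(N-1-2\eta)$, and let $1/\e=\lfloor\delta^{-1/(N-1-2\eta)}\rfloor$. For small $\delta$ we have $\delta\le v$ and $\delta^\lambda\le\tau$. Put $e=\E[\Xi]^\top$ and
\[
K_\delta=\big\{x:\ |S_\e(x')|\le\e^{N-1-\eta}\ \text{whenever}\ \|x'-x\|\le\tau\big\}.
\]
This set is closed. By Lemma \ref{lem:S} and Markov's inequality, $\P(X\notin K_\delta)$ is smaller than any power of $\delta$.

Let $|u|\le\delta$ and $|e^\top u|\ge c\delta$. Then $\E|\Xi u|\ge c\delta$, while $|\Xi u|\le\delta\sup|\varphi|$. Hence
\[
\P(|\Xi u|\ge c\delta/2)\ge\frac{c}{2\sup|\varphi|}.
\]
Since $\e^{N-1-\eta}=o(\delta)$, Lemma \ref{lem:S} shows that $|S_\e(X^u)|>\e^{N-1-\eta}$ with probability at least $c/(4\sup|\varphi|)$ for small $\delta$. On that event $\mathrm{dist}(X^u,K_\delta)\ge\tau\ge\delta^\lambda$.
\end{proof}

\section{Expected functionals of degenerate diffusions}\label{sec:main}

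\subsection{Asymptotic distributions}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $X^\th$ solve \eqref{sde}, and suppose that A1, B1 and B2 hold. Let $r$ be the depth of the model.
\begin{itemize}
\item[(a)] Let $r<\infty$ and $1-2^{-r}<\alpha\le1$. Then, for every $h\in\Hol_\alpha$,
\[
\gamma_n^{-1}\big(H(\wh\th_n)-H(\th_0)\big)\toD C(h)^\top Z,\qquad C(h)=\n_\th H(\th_0).
\]
The uniform bounds \eqref{exp} and \eqref{unif} hold for every $1<\beta<\alpha/(1-2^{-r})$.
\item[(b)] Let $r<\infty$ and $0<\alpha<1-2^{-r}$, and suppose also B3 and B4. Then there is a bounded $\alpha$-H\"older $h$, not depending on the estimator, such that
\[
\gamma_n^{-1}\big(H(\wh\th_n)-H(\th_0)\big)\toP+\infty
\]
whenever $Z$ has a Lebesgue density.
\item[(c)] Let $r=\infty$, and suppose also B3. Then there are a bounded Lipschitz $h$ and a nonzero seminorm $\nu$ on $\R^p$, not depending on the estimator, such that
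\[
\gamma_n^{-1}\big(H(\wh\th_n)-H(\th_0)\big)\toD\nu(Z).
\]
\end{itemize}
\end{thm}

\begin{proof}
For (a), apply Theorems \ref{thm:for} and \ref{thm:A3} with $\lambda=\beta/\alpha$, noting that $\beta<2$. For (b), apply Theorems \ref{thm:against} and \ref{thm:A4} with $1/\alpha_r<\lambda<1/\alpha$.

For (c), B2 implies that $\L_\infty=\L_k$ for some $k$, and that this distribution is involutive of constant rank. Since $r=\infty$, a column $\dot V_{i_*}u_*$ of some $\dot V_{i_*}$ lies outside $\L_\infty$ at some point. We choose $i_*\ge1$ if that is possible. By Frobenius' theorem there are an open ball $O$ and a smooth function $f$ with compact support such that, on $O$, the form $\n f$ annihilates $\L_\infty$ and $(\n f)\dot V_{i_*}u_*\ne0$. By B3 and the continuity of paths, there are $s<s'$ such that $X$ stays in $O$ during $[s,s']$ with positive probability. Let $h=h_1h_2$, where
\[
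h_1(x)=\min_{s\le t\le s'}\mathrm{dist}(x_t,O^c),\qquad
h_2(x)=\max_{s\le t\le s'}\Big|f(x_t)-f(x_s)-\int_s^t\big((\n f)V_0\big)(x_{t'})\,\df t'\Big|.
\]
Both factors are bounded and Lipschitz. On $\{h_1(X^u)>0\}$, the expression inside the absolute value is
\[
\sum_{i=0}^m\int_s^t\big((\n f)(V^u_i-V_i)\big)(X^u)\circ\df W^i.
\]
By A2, this sum differs from $M_tu$ by a process whose supremum is $O(|u|^2)$ in $L^2$, where $M_t=\sum_{i=0}^m\int_s^t((\n f)\dot V_i)(X)\circ\df W^i$. Therefore
\[
H(\th_0+u)=\nu(u)+O(|u|^2),\qquad\nu(u)=\E\Big[h_1(X)\max_{s\le t\le s'}|M_tu|\Big].
\]
It remains to see that $\nu(u_*)>0$. If $i_*\ge1$, then $Mu_*$ has positive quadratic variation on $\{h_1(X)>0\}$. Otherwise $(\n f)\dot V_i=0$ on $O$ for all $i\ge1$, and $Mu_*$ has a nonzero time derivative on that event. The continuous mapping theorem gives (c).
\end{proof}

\begin{cor}
Suppose that A1 and B1--B3 hold, with $Z$ a nondegenerate Gaussian vector. Then $H(\wh\th_n)$ is asymptotically normal at rate $\gamma_n$, possibly with variance zero, for every bounded Lipschitz $h$ if and only if
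\[
\dot V_0(x),\dots,\dot V_m(x)\in\L_\infty(x)\quad\text{for all }x.
\]
\end{cor}

\begin{proof}
The condition means that $r<\infty$, and then (a) applies with $\alpha=1$. In (c), $\nu(Z)$ is nonnegative and not constant, so it is not normal.
\end{proof}

\begin{remark}
In case (a), the asymptotic variance can be estimated without differentiating $h$. Let $u_j$ be the $j$-th unit vector of $\R^p$. By \eqref{exp},
\[
\gamma_n^{-1}\big(H(\wh\th_n+\gamma_nu_j)-H(\wh\th_n)\big)=C(h)^\top u_j+O_p(\gamma_n^{\beta-1})
\]
uniformly on $\Hol_\alpha$. By Remark \ref{rem:module}, part (a) also holds without B2 for any $r\ge1$ such that $\Sigma_r^{-1}$ exists and has polynomial growth.
\end{remark}

\subsection{Examples}

\begin{example}[Extreme-type functionals]
Assume B1, B2 and $r<\infty$. Let $X^\th_*=\min_tf(X^\th_t)$ with $f$ Lipschitz. Part (a) applies to $\E[\varphi(X^\th_*)]$ for every Lipschitz $\varphi$. For the present models, this covers the smoothed hitting probabilities of \cite{s20}, Remark 3.3.

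The uniformity gives more. Let $G_u(a)=\P(X_*^{\th_0+u}\le a)$. Then
\[
\E[\varphi(X_*^{\th_0+u})]-\E[\varphi(X_*^{\th_0})]=-\int\varphi'(a)\,(G_u-G_0)(a)\,\df a.
\]
Take the supremum over $|\varphi'|\le1$ in \eqref{exp}, and recall that $L^1(\R)$ is closed in its bidual. It follows that $u\mapsto G_u-G_0$ is differentiable at $0$ in $L^1(\R)$. So the hitting probability, as a function of the barrier, obeys the delta method in $L^1(\R)$.
\end{example}

\begin{example}[The vehicle]
In \eqref{car}, $\dot V_1=[V_2,V_1]$, and the fields $V_1,V_2,[V_2,V_1]$ are orthonormal. Thus B1--B4 hold, $r=2$, and the threshold is $3/4$. If instead $V_1=\th(\cos x^3,\sin x^3,0)^\top$ with $\th_0\ne0$, then $r=1$ and $\dot\Sigma\ne0$, so the threshold is $1/2$.
\end{example}

\begin{example}[Every depth occurs]
For $k\ge2$, consider on $\R^{k+1}$ the linear system
\begin{gather*}
\df Q_0=\df W^1,\qquad\df Q_1=\df W^2,\qquad\df Q_j=Q_{j-1}\circ\df W^1\quad(1<j<k),\\
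\df Q_k=(Q_{k-1}+\th)\circ\df W^1.
\end{gather*}
Write $\partial_j$ for the coordinate fields. Then $V_2=\partial_1$, and $[V_1,\partial_j]=-\partial_{j+1}$ for $1\le j<k$. Hence $\L_j=\mathrm{span}\{V_1,\partial_1,\dots,\partial_j\}$ for $j\le k$, and these spanning fields have a maximal minor equal to $1$. So B1--B4 hold. Since $\dot V_1=\partial_k$, we have $r=k$, and the threshold is $1-2^{-k}$.
\end{example}

\begin{example}[Brackets with the drift do not help]
Let $\df Q=\th P\,\df t$ and $\df P=\df W$, with $\th_0\ne0$. The process $(Q,P)$ has a positive Gaussian transition density that is smooth in $\th$. Nevertheless $r=\infty$. The Lipschitz functional $h=|Q_1-Q_0-\th_0\int_0^1P_t\,\df t|$ gives $H(\th)=c|\th-\th_0|$ with $c>0$. For a centred normal $Z$, the plug-in error has a half-normal limit.
\end{example}

\begin{remark}
Theorem \ref{thm:main} does not decide the critical case $\alpha=1-2^{-r}$. We have also not treated equations with jumps, or hitting probabilities at one fixed barrier.
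\end{remark}

\end{document}
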